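\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eye}{\mathbf{1}}
\newcommand{\hD}{\hat\Delta}
\newcommand{\bD}{\bar\Delta}
\newcommand{\bI}{\bar I}
\newcommand{\Dmax}{\Delta_{\max}}

\title{Linear Partial Monitoring\\
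A Short Proof of the Regret Bounds and the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear partial monitoring extends linear bandits by separating what the learner
observes from what it earns. Kirschner, Lattimore and Krause (2023) showed that,
with finitely many actions and a bounded convex parameter set, the minimax regret
has order $0$, $n^{1/2}$, $n^{2/3}$ or $n$ up to logarithmic factors, and that
information-directed sampling (IDS) attains it. We give a short and
self-contained proof, for the same algorithm and the same observability
conditions. One lemma yields both upper bounds and another yields all three lower
bounds. The geometry that connects them reduces to an average of finitely many
points and the connectedness of a line segment.
\end{abstract}

\section{Introduction}

In partial monitoring \citep{rustichini1999}, a learner repeatedly picks an
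action, earns a reward that it does not see, and receives a signal. In the linear
version, both the reward and the mean of the signal are known linear functions of
an unknown parameter. Informative actions may be expensive, and the achievable
regret depends on whether good actions can be told apart cheaply.

The main result of \citet[Theorems 7--9]{klk2023} settles this question for
finitely many actions. Every game is \emph{trivial}, \emph{easy}, \emph{hard} or
\emph{hopeless}, and a single algorithm, IDS, is minimax optimal up to logarithmic
factors in each category. Their upper bounds pass through a generalized
information ratio and a comparison lemma of \citet{lg2021}. For the lower bounds
they refer to the constructions of \citet{klk2020}, which the reader is asked to
adapt. That earlier paper has no general parameter constraints and uses a
different definition of local observability, which it relates in turn to the
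neighborhood graph of the cell decomposition.

We prove the whole result directly. The main simplification is in the lower
bounds, which need only a parameter at which two optimal actions tie and a
direction that breaks the tie. The regret is then $\Omega(n^{1/2})$. It is
$\Omega(n^{2/3})$ if no optimal action observes the direction, and $\Omega(n)$ if
no action does (Lemma~\ref{lem:lower}). When local observability fails, we find a
tie of the second kind by averaging finitely many parameters and then moving along
a segment (Lemmas~\ref{lem:average} and~\ref{lem:segment}). The argument uses no
neighboring cells, faces or estimation vectors. Degenerate actions, duplicate
actions and curved parameter sets need no separate treatment.

The upper bounds condense known ideas. We compare both the gaps and the
information gain with a single width of the confidence set, and read off both
rates from the optimality of the IDS distribution (Lemma~\ref{lem:round}). This
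improves the numerical constant for globally observable games. For locally
observable games it gives the best possible constant, which corrects the one
printed by \citet{klk2023}. Apart from elementary facts, we quote only the chain
rule for relative entropy and the Bretagnolle--Huber inequality.
Section~\ref{sec:related} explains where each idea comes from.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|v\|_A^2=v^\top Av$, and $\eye_d$ for the identity matrix. For a function $F$
and a distribution $\mu$ we let $F(\mu)=\int F\,d\mu$. By convention $0/0=0$,
$x/0=\infty$ for $x>0$, and $\inf\emptyset=\infty$.

\section{Linear Partial Monitoring}

A game consists of a compact metric space $\cA$ of actions, continuous maps
$a\mapsto\phi_a\in\RR^d$ and $a\mapsto M_a\in\RR^{m\times d}$, and a parameter set
$\Theta\subset\RR^d$. It is \emph{finite} if $\cA$ is finite. The learner knows
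the game but not the parameter $\theta^*\in\Theta$. In round $t$ it plays $a_t$
and observes $y_t=M_{a_t}\theta^*+\epsilon_t$. The gap of an action, the regret of
a policy $\pi$ and the minimax regret are
\[
\Delta(a|\theta)=\max_{b\in\cA}\ip{\phi_b-\phi_a,\theta},\qquad
\R_n(\pi,\theta^*)=\EE\sum_{t=1}^n\Delta(a_t|\theta^*),\qquad
\R_n^*=\inf_\pi\sup_{\theta\in\Theta}\R_n(\pi,\theta).
\]
Action $a$ is \emph{optimal at} $\theta$ if $\Delta(a|\theta)=0$. Let
$\Dmax=\max_a\Delta(a|\theta^*)$ and $\cV=\operatorname{span}(\Theta-\Theta)$.
Interiors are always taken in the affine hull of $\Theta$, and $\Theta^\circ$ is
the interior of $\Theta$. The next two assumptions hold throughout.

\begin{assumption}[Convexity and Boundedness]\label{ass:bounded}
The set $\Theta$ is closed and convex. There are known $L,B>0$ and
$\theta_0\in\Theta$ such that $\|\phi_a\|\le1$, $\|M_a\|\le L$ and
$\|\theta-\theta_0\|\le B$ for all $a\in\cA$ and $\theta\in\Theta$.
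\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{ass:noise}
There is a known $\rho>0$ such that, for all $u\in\RR^m$,
$\EE[e^{\ip{u,\epsilon_t}}\mid a_1,y_1,\dots,y_{t-1},a_t]\le e^{\rho^2\|u\|^2/2}$.
\end{assumption}

Closedness ensures that the algorithm is defined, and we remove it from the
classification at the end of Section~\ref{sec:class}. Lower bounds also require
that some noise is present. \citet{klk2023} leave this implicit. We use the
following condition, and only for the lower bounds.

\begin{assumption}[Non-Degenerate Noise]\label{ass:kl}
Given the past and $a_t=a$, the observation $y_t$ has a law $P_{a,\theta^*}$. For
every compact $J\subset\Theta^\circ$ there is a $K<\infty$ such that
$\KL(P_{a,\theta},P_{a,\theta'})\le K\|M_a(\theta-\theta')\|^2$ for all $a\in\cA$
and $\theta,\theta'\in J$.
\end{assumption}

\subsection{Examples}

\begin{example}[Gaussian Feedback]
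Independent $\mathcal N(0,\rho^2\eye_m)$ noise satisfies both noise assumptions
in every game, with $K=1/(2\rho^2)$. Our lower bounds therefore also hold if the
worst case in $\R_n^*$ ranges over all noise allowed by
Assumption~\ref{ass:noise}.
\end{example}

\begin{example}[Finite Partial Monitoring]
Here $\Theta$ is the probability simplex, the columns of $M_a$ are standard basis
vectors, and $y_t$ is the indicator vector of a signal drawn from $M_a\theta^*$.
The noise is bounded and centered, hence sub-Gaussian. On a compact
$J\subset\Theta^\circ$, every signal that can occur has probability at least some
$p>0$. Bounding $\KL$ by the $\chi^2$-divergence gives $K=1/p$.
\end{example}

\section{Information-Directed Sampling for Linear Partial Monitoring}

We recall the algorithm of \citet[Section 3.1]{klk2023}. Fix $\lambda>0$ and a
matrix $W\in\RR^{d\times r}$ such that $W^\top W=\eye_r$ and
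$M_a\nu=M_aWW^\top\nu$ for all $a\in\cA$ and $\nu\in\cV$. One can always take
$W=\eye_d$. Let $V_t=\lambda\eye_d+\sum_{s<t}M_{a_s}^\top M_{a_s}$ and
$W_t=W^\top V_tW$. For $\nu\in\cV$,
\begin{equation}\label{eq:W}
\|W^\top\nu\|_{W_t}^2=\lambda\|W^\top\nu\|^2+\sum_{s<t}\|M_{a_s}\nu\|^2
\le\|\nu\|_{V_t}^2 .
\end{equation}

\paragraph{Parameter Estimate}
Let $\hat\theta_t$ minimize
$\sum_{s<t}\|M_{a_s}\theta-y_s\|^2+\lambda\|\theta-\theta_0\|^2$ over $\Theta$.
The confidence set is
\[
\cE_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\beta_t\},\qquad
\beta_t^{1/2}=\rho\sqrt{\log\det(W_t/\lambda)+4\log t}+\sqrt\lambda B .
\]

\begin{lemma}\label{lem:confidence}
For every $t\ge1$, $\PP[\theta^*\notin\cE_t]\le t^{-2}$.
\end{lemma}

This is the usual method of mixtures, written out in
Appendix~\ref{app:confidence}.

\paragraph{Information Gain}
Define $I_t(a)=\frac12\log\det\big(\eye_m+M_aWW_t^{-1}W^\top M_a^\top\big)$. Since
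$2I_t(a_t)=\log\det W_{t+1}-\log\det W_t$, the total information gain satisfies
\[
\gamma_n=\sum_{t=1}^nI_t(a_t)=\tfrac12\log\det(W_{n+1}/\lambda)
\le\tfrac r2\log(1+nL^2/\lambda).
\]
Thus $\beta_t$ is non-decreasing and $\beta_n,\gamma_n=O(r\log(1+n))$. Let
\[
\kappa=\frac{2L^2/\lambda}{\log(1+L^2/\lambda)},
\]
so that $\kappa>2$ always, and $\kappa<3$ if $\lambda\ge L^2$. The number
$\xi=\|M_aWW_t^{-1/2}\|^2$ is at most $L^2/\lambda$, so concavity of the logarithm
gives $\xi\le\frac\kappa2\log(1+\xi)\le\kappa I_t(a)$. With \eqref{eq:W} we obtain
\begin{equation}\label{eq:info}
\|M_a\nu\|^2\le\xi\,\|W^\top\nu\|_{W_t}^2\le\kappa I_t(a)\,\|\nu\|_{V_t}^2
\qquad\text{for all }\nu\in\cV .
\end{equation}

\paragraph{Gap Estimates and Sampling}
Let $\hD_t(a)=\max_{\theta\in\cE_t}\Delta(a|\theta)$. IDS draws $a_t$ from a
distribution $\mu_t$ that minimizes $\hD_t(\mu)^2/I_t(\mu)$, with ties broken by
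any measurable rule. A minimizer exists because the pairs
$(\hD_t(\mu),I_t(\mu))$ form a compact subset of $[0,\infty)^2$, on which the
ratio is lower semi-continuous.

\section{Regret Bounds}

\subsection{Local and Global Observability}

The definitions are those of \citet[Section 4]{klk2023}. The \emph{cell} $\cC_a$
is the closed convex set of $\theta\in\Theta$ at which $a$ is optimal. An action
is \emph{Pareto optimal} if its cell has non-empty interior, and $\cP$ is the set
of such actions. In a finite game,
\begin{equation}\label{eq:cover}
\Theta=\textstyle\bigcup_{a\in\cP}\cC_a .
\end{equation}
Indeed, the other cells are finitely many closed sets without interior, so the
right side is dense in $\Theta$, and it is also closed. For infinite $\cA$ we
assume \eqref{eq:cover}, which \citet{klk2023} use as well.

For $\cQ,\cS\subset\cA$, the quantity
\[
\alpha(\cQ,\cS)=\sup_{\nu\in\cV}\ \sup_{a,b\in\cQ}\ \inf_{c\in\cS}\
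\frac{\ip{\phi_a-\phi_b,\nu}^2}{\|M_c\nu\|^2}
\]
measures how hard it is to compare actions in $\cQ$ by playing actions in $\cS$.

\begin{lemma}\label{lem:kernel}
Let $\cS\ne\emptyset$. Then $\alpha(\cQ,\cS)=\infty$ if and only if there are
$a,b\in\cQ$ and $\nu\in\cV$ with $\ip{\phi_a-\phi_b,\nu}\ne0$ and $M_c\nu=0$ for
all $c\in\cS$.
\end{lemma}

\begin{proof}
Such $a,b,\nu$ make every ratio infinite. If there are none, the vectors
$\phi_a-\phi_b$ define a bounded family of linear functionals on the quotient of
$\cV$ by $\cV\cap\bigcap_{c\in\cS}\ker M_c$. This space is finite-dimensional and
$\sup_{c\in\cS}\|M_c\nu\|$ is a norm on it, so $\alpha(\cQ,\cS)<\infty$.
\end{proof}

\paragraph{Global Observability}
The global alignment constant is $\alpha=\alpha(\cP,\cA)$. The game is
\emph{globally observable} if $\alpha<\infty$.

\paragraph{Local Observability}
For non-empty $\cE\subset\Theta$, let $\cP(\cE)$ be the set of Pareto optimal
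actions that are optimal at some point of $\cE$. For $\eta>0$ define
\[
D(\cE)=\sup_{b\in\cP(\cE)}\,\sup_{\theta\in\cE}\Delta(b|\theta),\qquad
\bar\cP_\eta(\cE)=\Big\{c\in\cA:\sup_{\theta\in\cE}\Delta(c|\theta)\le\eta D(\cE)\Big\}.
\]
The local alignment constant is
$\alpha(\cE)=\inf_{\eta>0}\eta^2\alpha(\cP(\cE),\bar\cP_\eta(\cE))$. The game is
\emph{locally observable} if $\sup_\cE\alpha(\cE)<\infty$, where $\cE$ need not be
convex. Taking $\cE=\Theta$ shows that such a game is globally observable.

\subsection{Upper Bounds}

Write $\bD_t=\hD_t(\mu_t)$, $\bI_t=I_t(\mu_t)$ and $G=\Dmax+4B$. By
Assumption~\ref{ass:bounded}, $\hD_t(a)\le G$ for all $a$.

\begin{lemma}\label{lem:round}
In every round, IDS satisfies
\[
\bD_t^2\le4\kappa\,\alpha(\cE_t)\beta_t\,\bI_t\quad\text{if }\alpha(\cE_t)<\infty,
\qquad\qquad
\bD_t^3\le8\kappa\,\alpha G\beta_t\,\bI_t\quad\text{if }\alpha<\infty .
\]
\end{lemma}

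\begin{proof}
We drop the index $t$ and assume $\bD>0$. Consider the width
\[
w=\sup\{\ip{\phi_a-\phi_b,\theta-\hat\theta}:a,b\in\cP(\cE),\ \theta\in\cE\}.
\]
If $a,b\in\cP$ are optimal at $\theta,\theta'\in\cE$ respectively, then
\[
\Delta(b|\theta)=\ip{\phi_a-\phi_b,\theta}
\le\ip{\phi_a-\phi_b,\theta-\hat\theta}+\ip{\phi_b-\phi_a,\theta'-\hat\theta}.
\]
By \eqref{eq:cover} it follows that $D(\cE)\le2w$, and that $\hD(\hat a)\le w$ for
an action $\hat a\in\cP$ that is optimal at $\hat\theta$. In particular $w>0$,
since otherwise $\hat a$ has ratio zero, which forces $\bD=0$. On the other hand,
\eqref{eq:info} with $\nu=\theta-\hat\theta$ gives
\begin{equation}\label{eq:width}
w^2\le\kappa\beta\,\alpha(\cP(\cE),\cS)\,\sup_{c\in\cS}I(c)
\qquad\text{whenever }\alpha(\cP(\cE),\cS)<\infty .
\end{equation}
Finally, because IDS minimizes the ratio,
\begin{equation}\label{eq:min}
\bD^2\,I(\mu)\le\bI\,\hD(\mu)^2\qquad\text{for every distribution }\mu,
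\end{equation}
with equality at the IDS distribution.

For the first claim, let $\cS=\bar\cP_\eta(\cE)$. Every $c\in\cS$ has
$\hD(c)\le2\eta w$, so $\bD^2I(c)\le4\eta^2w^2\bI$ by \eqref{eq:min}. Multiply
\eqref{eq:width} by $\bD^2$, insert this bound, cancel $w^2$, and take the infimum
over $\eta$.

For the second claim, differentiate \eqref{eq:min} at the IDS distribution in the
direction of the point mass at $c$. This gives
$\bD^2(I(c)-\bI)\le2\bI\bD(\hD(c)-\bD)$, that is,
\begin{equation}\label{eq:first}
\bD\,\big(I(c)+\bI\big)\le2\bI\,\hD(c)\qquad\text{for all }c\in\cA .
\end{equation}
Hence \eqref{eq:width} with $\cS=\cA$ yields $\bD w^2\le2\kappa\alpha G\beta\bI$.
In particular $\bI>0$, so \eqref{eq:first} with $c=\hat a$ shows $\bD\le2w$.
Therefore $\bD^3\le4\bD w^2\le8\kappa\alpha G\beta\bI$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\bar\alpha_n=\frac1n\sum_{t=1}^n\alpha(\cE_t)$. For every $\lambda>0$ and
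$\theta^*\in\Theta$, the regret of IDS satisfies
\begin{align*}
\R_n&\le n^{2/3}\big(8\kappa\,\alpha G\,\EE[\beta_n]\,\EE[\gamma_n]\big)^{1/3}+2\Dmax
&&\text{in globally observable games,}\\
\R_n&\le n^{1/2}\big(4\kappa\,\EE[\bar\alpha_n\beta_n]\,\EE[\gamma_n]\big)^{1/2}+2\Dmax
&&\text{in locally observable games.}
\end{align*}
\end{theorem}

\begin{proof}
If $\theta^*\in\cE_t$, then $\Delta(a_t|\theta^*)\le\hD_t(a_t)$. By
Lemma~\ref{lem:confidence} and the tower rule,
$\R_n\le\EE\sum_t\bD_t+2\Dmax$ and $\EE\sum_t\bI_t=\EE[\gamma_n]$. Both bounds in
Lemma~\ref{lem:round} have the form $\bD_t^q\le z_t\bI_t$ with $q\in\{2,3\}$, so
H\"older's inequality gives
\[
\EE\sum_{t=1}^n\bD_t\le n^{1-2/q}\Big(\EE\sum_{t=1}^nz_t\Big)^{1/q}\,\EE[\gamma_n]^{1/q}.
\]
Substitute $z_t$ and use $\beta_t\le\beta_n$.
\end{proof}

These are Theorems 7 and 8 of \citet{klk2023}. Those theorems state the condition
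$\lambda\ge L$, but their proofs use $\|M_a\|^2\le\lambda$, that is,
$\lambda\ge L^2$. In that range our first constant is $8\kappa<24$, where theirs is
$54$. Our second is $4\kappa<12$. Theirs is printed as $8$, but the argument gives
$16$, because the squared diameter of $\cE_t$ can be $4\beta_t$ rather than
$2\beta_t$. Appendix~\ref{app:sharp} shows that $4\kappa$ cannot be lowered.

\subsection{Classification of Finite Action Games}\label{sec:class}

From now on $\cA$ has $k<\infty$ elements. A game is \emph{trivial} if one action
is optimal on all of $\Theta$, and \emph{easy} if it is non-trivial and locally
observable. It is \emph{hard} if it is globally but not locally observable, and
\emph{hopeless} if it is not globally observable.

\begin{theorem}[Classification]\label{thm:class}
Under Assumptions~\ref{ass:bounded}--\ref{ass:kl}, every finite game satisfies
\[
\R_n^*=\begin{cases}
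0&\text{if it is trivial,}\\
\tilde\Theta(n^{1/2})&\text{if it is easy,}\\
\tilde\Theta(n^{2/3})&\text{if it is hard,}\\
\Omega(n)&\text{if it is hopeless,}
\end{cases}
\]
where the tilde hides logarithmic factors. IDS attains the rate in each case.
\end{theorem}

Call $(\theta,\nu)\in\Theta^\circ\times\cV$ a \emph{kink} if there are
$a,b\in\cP$, both optimal at $\theta$, with $\ip{\phi_a-\phi_b,\nu}\ne0$. The
first lemma turns a kink into a lower bound, and the next two produce kinks.

\begin{lemma}\label{lem:lower}
Suppose that Assumption~\ref{ass:kl} holds and $(\theta,\nu)$ is a kink. Then
\begin{enumerate}
\item[(a)] $\R_n^*=\Omega(n^{1/2})$;
\item[(b)] $\R_n^*=\Omega(n^{2/3})$ if $M_c\nu=0$ for every $c\in\cA$ that is
optimal at $\theta$;
\item[(c)] $\R_n^*=\Omega(n)$ if $M_c\nu=0$ for every $c\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shrink $\nu$ so that the segment $J=[\theta-\nu,\theta+\nu]$ lies in
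$\Theta^\circ$. In case (b), shrink it further so that all actions with
$M_c\nu\neq0$ have gap at least some $g>0$ throughout $J$. Order the two actions
of the kink so that $s=\ip{\phi_a-\phi_b,\nu}>0$. For $\varepsilon\in(0,1]$ let
$\theta^\pm=\theta\pm\varepsilon\nu$. Every action $c$ satisfies
\begin{equation}\label{eq:pair}
\Delta(c|\theta^+)+\Delta(c|\theta^-)
\ge\ip{\phi_a-\phi_c,\theta^+}+\ip{\phi_b-\phi_c,\theta^-}
=2\Delta(c|\theta)+\varepsilon s\ge\varepsilon s .
\end{equation}
Fix a policy $\pi$. Let $\PP^\pm$ be the laws of the history under $\theta^\pm$,
and let $N$ be the expected number of rounds with $M_{a_t}\nu\ne0$ under $\PP^+$.
By the chain rule \citep[Lemma 15.1]{ls2020} and Assumption~\ref{ass:kl},
\[
\KL(\PP^+,\PP^-)=\EE^+\sum_{t=1}^n\KL(P_{a_t,\theta^+},P_{a_t,\theta^-})
\le C\varepsilon^2N,\qquad C=4K\max_c\|M_c\nu\|^2 .
\]
The inequality of \citet{bh1979} states that
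$\int\min(dP,dQ)\ge\frac12e^{-\KL(P,Q)}$ for probability measures $P$ and $Q$.
Since gaps are non-negative, \eqref{eq:pair} gives
\[
\R_n(\pi,\theta^+)+\R_n(\pi,\theta^-)\ge n\varepsilon s\int\min(d\PP^+,d\PP^-)
\ge\frac{n\varepsilon s}2\,e^{-C\varepsilon^2N}.
\]
For (a), take $\varepsilon=n^{-1/2}$ and use $N\le n$. For (c), take
$\varepsilon=1$ and use $N=0$. For (b), take $\varepsilon=n^{-1/3}$. The display
proves the claim if $N\le n^{2/3}$, and otherwise
$\R_n(\pi,\theta^+)\ge gN\ge gn^{2/3}$.
\end{proof}

We say that $a$ \emph{beats} $c$ at $\theta$ if $\ip{\phi_a-\phi_c,\theta}>0$. The
next lemma uses the set $\bar\cP_\eta(\cE)$ with $\eta=k$, the number of actions.

\begin{lemma}\label{lem:average}
For every non-empty $\cE\subset\Theta$ there is a $\bar\theta\in\Theta$ at which
every action in $\cP(\cE)$ beats every action in
$\cH=\cA\setminus\bar\cP_k(\cE)$.
\end{lemma}

\begin{proof}
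We may assume $\cH\ne\emptyset$. For each $h\in\cH$ pick $\theta_h\in\cE$ with
$\Delta(h|\theta_h)>kD(\cE)$, and let $\bar\theta$ be the average of these points.
For $a\in\cP(\cE)$ and $c\in\cH$,
\[
\ip{\phi_a-\phi_c,\bar\theta}
=\frac1{|\cH|}\sum_{h\in\cH}\big(\Delta(c|\theta_h)-\Delta(a|\theta_h)\big)
\ge\frac{\Delta(c|\theta_c)}k-D(\cE)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:segment}
Let $a,b\in\cP$ and $\nu\in\cV$ satisfy $\ip{\phi_a-\phi_b,\nu}\ne0$. Suppose that
at some $\bar\theta\in\Theta$ both $a$ and $b$ beat every action in a possibly
empty set $\cH$. Then there is a kink $(\theta,\nu)$ such that no action in $\cH$
is optimal at $\theta$.
\end{lemma}

\begin{proof}
The hypothesis consists of finitely many strict inequalities, so we may assume
$\bar\theta\in\Theta^\circ$. Let $e\in\cP$ be optimal at $\bar\theta$. After
exchanging $a$ and $b$ if necessary, $\ip{\phi_e,\nu}\ne\ip{\phi_a,\nu}$. Let
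$\theta_a$ be an interior point of $\cC_a$, and consider the segment
$J=[\theta_a,\bar\theta]\subset\Theta^\circ$.

For $c\in\cH$, the linear function $\ip{\phi_a-\phi_c,\cdot}$ is non-negative
around $\theta_a$ and positive at $\bar\theta$. It is therefore positive at
$\theta_a$, and hence on $J$. So no action in $\cH$ is optimal anywhere on $J$.

By \eqref{eq:cover}, two closed sets cover $J$: the union of the cells of those
$c\in\cP$ with $\ip{\phi_c,\nu}=\ip{\phi_a,\nu}$, and the union of the cells of
the remaining $c\in\cP$. The first contains $\theta_a$ and the second contains
$\bar\theta$. As $J$ is connected, some $\theta\in J$ lies in both, and then
$(\theta,\nu)$ is a kink.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Upper bounds.} Theorem~\ref{thm:upper} bounds the regret of IDS by
$O(n^{1/2}\log n)$ in easy games and by $O((n\log n)^{2/3})$ in hard games,
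uniformly in $\theta^*$. The regret is always $O(n)$. In a trivial game some action
has ratio zero, so $\hD_t(a_t)=0$ almost surely. In such a game
$\Delta(a_t|\cdot)$ is linear on $\Theta$. It vanishes on $\cE_t$, which contains
an initial piece of the segment from $\hat\theta_t$ to $\theta^*$, so it vanishes
at $\theta^*$.

\emph{Easy games.} If all reward differences between Pareto optimal actions were
constant on $\Theta$, the game would be trivial by \eqref{eq:cover}. Hence
$\ip{\phi_a-\phi_b,\nu}\ne0$ for some $a,b\in\cP$ and $\nu\in\cV$. Apply
Lemma~\ref{lem:segment} with $\cH=\emptyset$, and then Lemma~\ref{lem:lower}(a).

\emph{Hard games.} We have $\alpha(\cE)\le k^2\alpha(\cP(\cE),\bar\cP_k(\cE))$. As
$\cE$ varies, the left side is unbounded and the right side takes finitely many
values, so the right side is infinite for some $\cE$. The set $\bar\cP_k(\cE)$
contains $\cP(\cE)\neq\emptyset$. Lemma~\ref{lem:kernel} thus gives
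$a,b\in\cP(\cE)$ and $\nu\in\cV$ such that $\ip{\phi_a-\phi_b,\nu}\ne0$ and
$M_c\nu=0$ for all $c\in\bar\cP_k(\cE)$. By Lemmas~\ref{lem:average}
and~\ref{lem:segment}, there is a kink $(\theta,\nu)$ at which all optimal actions
belong to $\bar\cP_k(\cE)$. Apply Lemma~\ref{lem:lower}(b).

\emph{Hopeless games.} Take $a,b,\nu$ from Lemma~\ref{lem:kernel} with $\cQ=\cP$
and $\cS=\cA$. Apply Lemma~\ref{lem:segment} with $\cH=\emptyset$, and then
Lemma~\ref{lem:lower}(c).
\end{proof}

The proof also shows that local observability can be checked one parameter at a
time. \emph{A finite game is locally observable if and only if, at every kink
$(\theta,\nu)$, some optimal action $c$ has $M_c\nu\ne0$.} The argument for hard
games proves that this condition is sufficient, and a kink that violates it has
$\alpha(\{\theta\})=\infty$. Neither direction needs $\Theta$ to be closed. So the
category of a game does not change when $\Theta$ is replaced by its closure. As
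the lower bounds use only $\Theta^\circ$, Theorem~\ref{thm:class} holds for every
bounded convex $\Theta$, with IDS run on the closure.

\section{Related Work}\label{sec:related}

For finitely many outcomes, the four categories emerged from the work of
\citet{ps2001}, \citet{cls2006}, \citet{bartok2011,bartok2014} and
\citet{ls2019}. A textbook account is in \citet[Chapter 37]{ls2020}. The lower
bounds there perturb a point on the common face of two neighboring cells, and
Lemma~\ref{lem:lower} is this classical two-point argument. Following a segment
through the cells is also classical: it is how the neighborhood graph is shown to
be connected. For that purpose the segment must avoid the lower-dimensional faces.
Lemma~\ref{lem:segment} needs no such care, because any kink will do.

The linear model is due to \citet{lin2014}. IDS was introduced by
\citet{russo2014}, and its frequentist form by \citet{kk2018}. The closest works
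are \citet{klk2020,klk2023}, to whom the theorems, the algorithm and the alignment
constants are due. The comparison of gaps with information in
Lemma~\ref{lem:round} follows theirs, and the bound $\bD_t\le2\min_a\hD_t(a)$
appears in \citet{klk2020}. Inequality \eqref{eq:first} is the first-order
condition behind Russo and Van Roy's result that IDS needs only two actions; see
also \citet[Appendix A]{klk2023}. Here it takes the place of Lemma 21 of
\citet{lg2021} and of the tuning of an exploration probability. The mixture
argument for Lemma~\ref{lem:confidence} is from \citet{pkl2004} and
\citet{abbasi2011}. What we believe to be new is the direct passage from the local
alignment constant to a hard instance (Lemmas~\ref{lem:average}
and~\ref{lem:segment}), and the example in Appendix~\ref{app:sharp}.

\citet{lattimore2022} characterizes the exponent of the adversarial minimax regret
in general games through an information ratio. \citet{digennaro2025} study
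adversarial linear games and give several equivalent forms of local observability.
They assume that the loss set contains a ball around the origin, and obtain their
lower bounds in the manner of \citet{klk2020}. \citet{balagopalan2026} give
efficient algorithms for non-degenerate contextual games with finitely many
outcomes, and take their lower bounds from \citet{bartok2011}.

\section{Conclusion}

The category of a finite linear game is determined by its kinks: whether there are
any, and which actions observe them. Together with one lemma about a single round
of IDS, this gives the classification and the near-optimality of the algorithm.
The lower bounds rely on there being finitely many actions, both in the average of
Lemma~\ref{lem:average} and in the covering argument of Lemma~\ref{lem:segment}.
They do not address the classification of games with infinitely many actions.

\appendix
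\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

Let $\nu=\hat\theta_t-\theta^*\in\cV$ and
$S=\sum_{s<t}W^\top M_{a_s}^\top\epsilon_s$. The least-squares objective has a
non-negative derivative at $\hat\theta_t$ in the direction of $\theta^*$. Together
with Cauchy--Schwarz and \eqref{eq:W}, this gives
\[
\|\nu\|_{V_t}^2\le\ip{W^\top\nu,S}+\lambda\ip{\nu,\theta_0-\theta^*}
\le\|\nu\|_{V_t}\big(\|S\|_{W_t^{-1}}+\sqrt\lambda B\big).
\]
For fixed $u\in\RR^r$, applying Assumption~\ref{ass:noise} round by round shows
that
\[
\EE\exp\Big(\ip{u,S}/\rho-\tfrac12\sum_{s<t}\|M_{a_s}Wu\|^2\Big)\le1 .
\]
Averaging over $u\sim\mathcal N(0,\lambda^{-1}\eye_r)$ and completing the square,
we get
\[
\EE\exp\Big(\|S\|_{W_t^{-1}}^2/(2\rho^2)-\tfrac12\log\det(W_t/\lambda)\Big)\le1 .
\]
By Markov's inequality,
$\|S\|_{W_t^{-1}}^2\le\rho^2(\log\det(W_t/\lambda)+4\log t)$ with probability at
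least $1-t^{-2}$. On this event $\|\nu\|_{V_t}^2\le\beta_t$.\qed

\subsection{The Constant for Locally Observable Games}\label{app:sharp}

This example is not used in the proofs above. It shows that $4\kappa$ in
Theorem~\ref{thm:upper} cannot be replaced by a smaller number, such as $8$, even
if $2\Dmax$ is replaced by any fixed multiple of $\Dmax$.

Fix $n$, $\lambda$, $L$ and $\varepsilon\in(0,1)$. Let $d=n+1$ and $W=\eye_d$, and
let $e_1,\dots,e_d$ be the standard basis. Take for $\Theta$ the ball of radius
$B=1$ around $\theta_0=(1-\varepsilon)e_1$, and let $\theta^*=-\varepsilon e_1$.
Action $0$ has $\phi_0=-e_1$ and $M_0=0$. Each action $j\in\{1,\dots,d\}$ has
$\phi_j=e_1$ and $M_j=Le_j^\top$. The noise is zero, so
Assumption~\ref{ass:noise} holds for every $\rho>0$. The game is locally
observable, because at every kink $(\theta,\nu)$ action $1$ is optimal and
$M_1\nu\neq0$.

As long as only actions $j\ge2$ have been played, $\hat\theta_t=\theta_0$ and the
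first coordinate ranges over $[-\varepsilon,2-\varepsilon]$ on $\cE_t$. Hence
$\hD_t(0)=2(2-\varepsilon)$ and $\hD_t(j)=2\varepsilon$ for $j\ge1$. Every
unplayed action $j\ge1$ has both the smallest gap estimate and the largest
information gain, namely $L^2/(\kappa\lambda)$. So IDS may play $a_t=t+1$ for all
$t\le n$, in which case
\[
\R_n=2\varepsilon n=n\Dmax,\qquad\gamma_n=nL^2/(\kappa\lambda).
\]
For $\eta=\varepsilon/(2-\varepsilon)$ the set $\bar\cP_\eta(\cE_t)$ contains
action $1$, so $\alpha(\cE_t)\le4\eta^2/L^2$. Since $\beta_n\to\lambda$ as
$\rho\to0$,
\[
\liminf_{\rho\to0}\frac{\R_n^2}{n\,\bar\alpha_n\beta_n\gamma_n}\ge(2-\varepsilon)^2\kappa .
\]
Taking $\varepsilon$ small and $n$ large proves the claim.

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

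\bibitem[Balagopalan et~al.(2026)]{balagopalan2026}
K.~Balagopalan, H.~Qin, K.-S.~Jun, and C.~Zhang.
Efficient contextual partial monitoring with general function approximation.
arXiv:2610.19804, 2026.

\bibitem[Bart\'ok et~al.(2011)]{bartok2011}
G.~Bart\'ok, D.~P\'al, and Cs.~Szepesv\'ari.
Minimax regret of finite partial-monitoring games in stochastic environments.
In \emph{COLT}, 2011.

\bibitem[Bart\'ok et~al.(2014)]{bartok2014}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and Cs.~Szepesv\'ari.
Partial monitoring---classification, regret bounds, and algorithms.
\emph{Mathematics of Operations Research}, 39(4):967--997, 2014.

\bibitem[Bretagnolle and Huber(1979)]{bh1979}
J.~Bretagnolle and C.~Huber.
Estimation des densit\'es: risque minimax.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47:119--137, 1979.

\bibitem[Cesa-Bianchi et~al.(2006)]{cls2006}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
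Regret minimization under partial monitoring.
\emph{Mathematics of Operations Research}, 31:562--580, 2006.

\bibitem[de~la Pe\~na et~al.(2004)]{pkl2004}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Di~Gennaro et~al.(2025)]{digennaro2025}
F.~Di~Gennaro, K.~Eldowa, and N.~Cesa-Bianchi.
Instance-dependent regret bounds for nonstochastic linear partial monitoring.
arXiv:2510.19158, 2025.

\bibitem[Kirschner and Krause(2018)]{kk2018}
J.~Kirschner and A.~Krause.
Information directed sampling and bandits with heteroscedastic noise.
In \emph{COLT}, 2018.

\bibitem[Kirschner et~al.(2020)]{klk2020}
J.~Kirschner, T.~Lattimore, and A.~Krause.
Information directed sampling for linear partial monitoring.
In \emph{COLT}, 2020. arXiv:2002.11182.

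\bibitem[Kirschner et~al.(2023)]{klk2023}
J.~Kirschner, T.~Lattimore, and A.~Krause.
Linear partial monitoring for sequential decision making: algorithms, regret
bounds and applications. \emph{Journal of Machine Learning Research},
24(346):1--45, 2023. arXiv:2302.03683.

\bibitem[Lattimore(2022)]{lattimore2022}
T.~Lattimore.
Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret.
In \emph{COLT}, 2022. arXiv:2202.10997.

\bibitem[Lattimore and Gy\"orgy(2021)]{lg2021}
T.~Lattimore and A.~Gy\"orgy.
Mirror descent and the information ratio. In \emph{COLT}, 2021. arXiv:2009.12228.

\bibitem[Lattimore and Szepesv\'ari(2019)]{ls2019}
T.~Lattimore and Cs.~Szepesv\'ari.
Cleaning up the neighborhood: a full classification for adversarial partial
monitoring. In \emph{ALT}, 2019.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls2020}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

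\bibitem[Lin et~al.(2014)]{lin2014}
T.~Lin, B.~Abrahao, R.~Kleinberg, J.~Lui, and W.~Chen.
Combinatorial partial monitoring game with linear feedback and its applications.
In \emph{ICML}, 2014.

\bibitem[Piccolboni and Schindelhauer(2001)]{ps2001}
A.~Piccolboni and C.~Schindelhauer.
Discrete prediction games with arbitrary feedback and loss. In \emph{COLT}, 2001.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
Learning to optimize via information-directed sampling. In \emph{NeurIPS}, 2014.

\bibitem[Rustichini(1999)]{rustichini1999}
A.~Rustichini.
Minimizing regret: the general case.
\emph{Games and Economic Behavior}, 29:224--243, 1999.

\end{thebibliography}

\end{document}
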